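# Fractional Exponential Smoothing From One Semicircle Average: A Short Proof of Mixture, Sign and Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional exponential smoothing filters past temperatures with the Taylor coefficients of $1/[1+c(1-z)^\alpha]$. Nikseresht proved that these weights are a Cole–Cole average of geometric kernels with power-law decay when $\alpha<1$, and that some weight is negative when $1<\alpha<2$. That proof combines a residue calculation, characteristic functions, analytic continuation, Abel's theorem and Karamata's Tauberian theorem. We obtain the whole theorem by differentiating one average over a semicircle with respect to its radius. Letting the radius grow gives the mixture, and letting the lag grow gives both the decay and the negative weights. Only calculus, the convergence theorems for integrals and Euler's reflection formula are used.

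**Index Terms.** Fractional calculus, exponential smoothing, Cole–Cole law, complete monotonicity, long memory.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\alpha,\ c,\ \bar\tau$ | Order, scale and time constant $\bar\tau=c^{1/\alpha}$. |
| $W,\ w_n,\ \bar w_n$ | Transfer function, its coefficients and their tail sums. |
| $f_\alpha,\ V,\ \lambda_v$ | Cole–Cole density, a variable with this density, smoothing constant. |
| $M_n(s)$ | Average of $\operatorname{Re}[z^{-n}W(z)]$ over the upper semicircle of radius $e^s$. |
| $k(s)$ | Boundary value $\pi^{-1}\operatorname{Im}W(e^s)$. |

## I. Introduction

A building responds to past temperatures through a geometric kernel, and a stock of buildings responds through an average of such kernels. The central structural result of the load forecasting framework of Nikseresht [1], its Theorem 1, describes this average when the time constants follow the law of Cole and Cole [2]. It makes three claims about the fractional kernel, namely an explicit mixture formula, a loss of positivity above order one and a power-law decay.

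The kernel has appeared in several fields. For $\alpha\le1$ it is the discrete Mittag-Leffler distribution [3], and closely related sequences arise in time discretizations of fractional differential equations [4], [5]. The available arguments treat the three claims with different tools.

*Mixture.* In continuous time, the Cole–Cole spectrum is obtained by folding the Bromwich contour onto a branch cut [6], [7], and related representations are obtained by Stieltjes inversion [8]. The proof in [1] computes a characteristic function by residues, compares it with that of a logistic variable and continues the resulting identity analytically. The Pick function criterion of Liu and Pego [9] gives complete monotonicity quickly, but it rests on a representation theorem, and an inversion is still needed to identify the mixing law.

*Sign and decay.* In [1], a negative weight is found by contradiction through Abel's theorem. The decay needs Karamata's theorem and then a monotonicity argument to pass from tails to weights. Alternatively, both claims follow from the transfer theorem of Flajolet and Odlyzko [10], the tool used for decay rates in [4] and [5]. That theorem is proved by Hankel contour estimates and does not give the mixture.

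This paper replaces these arguments by a single computation and makes the following contributions.

1. *An explicit antiderivative.* Up to a change of variable, the integrand of the Cole–Cole mixture is the derivative of a semicircle average. The fundamental theorem of calculus therefore evaluates the mixture, and no transform has to be inverted.
2. *One limit for sign and decay.* The same identity, stopped at a finite radius, gives the asymptotic weight for every order $\alpha\in(0,2)$ other than one. Its constant has the sign of $\sin(\alpha\pi)$, so negativity needs no separate proof and holds at all large lags.

The ingredients are classical, and the contribution is the economy of the proof. Differentiating a circular mean in its radius is the textbook proof of the mean value property and goes back to Cauchy. The identity it yields here can also be derived from a keyhole contour, and the limit in the lag is the leading term of Watson's lemma. Both steps are proved directly below, and no result of [1]–[10] is used. The theorems of [1] on break detection and reserves are independent of the kernel and are not discussed.

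Section II fixes the notation, Section III states the results and compares the proofs, and Section IV concludes. The supplementary material that follows contains the complete proofs.

## II. Problem Setting

Fix $c>0$ and $\alpha\in(0,2)$, and put $\bar\tau=c^{1/\alpha}$. The real weights $w_n$ are defined by the expansion near $z=0$

$$
W(z)=\frac1{1+c(1-z)^\alpha}=\sum_{n\ge0}w_nz^n, \tag{1}
$$

and $\bar w_n=\sum_{j>n}w_j$. With $\Delta w_n=w_{n+1}-w_n$, the weights are *completely monotone* if $(-\Delta)^jw_n\ge0$ for all $j,n\ge0$. For $\alpha<1$ and $v\in\mathbb R$, let

$$
f_\alpha(v)=\frac{\sin(\alpha\pi)}{2\pi[\cosh(\alpha v)+\cos(\alpha\pi)]},\qquad
\lambda_v=\frac1{1+\bar\tau e^v}. \tag{2}
$$

The function $f_\alpha$ is positive, and the proof will confirm that its integral is one. We write $V$ for a random variable with this density.

## III. The Fractional Kernel

### A. From a Semicircle Average to the Weights

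Let $\alpha\ne1$. Extend $W$ to the half-plane $\operatorname{Im}z\ge0$ by taking $\arg(1-z)\in[-\pi,0]$ and $W(1)=1$. The denominator in (1) vanishes only if $|1-z|=1/\bar\tau$ and $\arg(1-z)=-\pi/\alpha$.

- If $\alpha<1$, this never happens, and we set $b_*=\infty$.
- If $1<\alpha<2$, it happens only at $z_*=1-e^{-i\pi/\alpha}/\bar\tau$. Since $\operatorname{Re}z_*>1$, the number $b_*=\ln|z_*|$ is positive.

On the half-disk $|z|<e^{b_*}$, $\operatorname{Im}z\ge0$, the function $W$ is therefore continuous. Away from $z=1$ it is locally the restriction of a complex differentiable function, and it is real at real points $z\le1$.

For $s<b_*$ define

$$
M_n(s)=\frac1\pi\operatorname{Re}\int_0^\pi e^{-n(s+i\theta)}\,W(e^{s+i\theta})\,d\theta,
\qquad k(s)=\frac1\pi\operatorname{Im}W(e^s). \tag{3}
$$

Then $k(s)=0$ for $s\le0$. For $s>0$ we have $W(e^s)=1/(1+xe^{-i\alpha\pi})$ with $x=c(e^s-1)^\alpha$, so

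$$
k(s)=\frac1\pi\,\frac{x\sin(\alpha\pi)}{1+2x\cos(\alpha\pi)+x^2}. \tag{4}
$$

**Lemma 1 (Semicircle identity).** *For $\alpha\ne1$, $n\ge0$ and $0<b<b_*$,*

$$
w_n=\int_0^b e^{-ns}k(s)\,ds+M_n(b). \tag{5}
$$

The average $M_n$ equals $w_n$ on small semicircles. As the radius grows, it changes only through the imaginary part of $W$ at the right endpoint of the semicircle.

### B. Mixture, Sign and Decay

The next result is Theorem 1 of [1]. Its part (ii) is stated there for some $n$ only.

**Theorem 1 (Fractional exponential smoothing).** *For every $c>0$, the weights (1) have the following properties.*

*(i) For $0<\alpha<1$,*

$$
w_n=\mathbb E[\lambda_V(1-\lambda_V)^n],\qquad n\ge0,
$$

*and $(w_n)$ is a positive, completely monotone sequence with sum one. For $\alpha=1$, $w_n=\lambda(1-\lambda)^n$, where $\lambda=1/(1+c)$.*

*(ii) For $1<\alpha<2$, $w_n<0$ for all sufficiently large $n$.*

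*(iii) For $0<\alpha<1$, as $n\to\infty$,*

$$
w_n\sim\frac{\alpha c}{\Gamma(1-\alpha)}\,n^{-1-\alpha},\qquad
\bar w_n\sim\frac{c}{\Gamma(1-\alpha)}\,n^{-\alpha},
$$

*and the mean lag $\sum_n nw_n$ is infinite. For $\alpha=1$, $\bar w_n=(1-\lambda)^{n+1}$.*

Part (i) is the limit $b\to\infty$ in (5), because the substitution $e^{-s}=1-\lambda_v$ turns $k$ into the Cole–Cole density. Parts (ii) and (iii) are the limit $n\to\infty$ with $b$ fixed, in which $M_n(b)$ is exponentially small and only the behavior of $k$ at zero matters.

**Example 1 (Order one half).** For $\alpha=\frac12$ and $c=1$, (4) gives $k(s)=\pi^{-1}e^{-s}\sqrt{e^s-1}$. Letting $b\to\infty$ in (5) and putting $y=e^{-s}$ yields

$$
w_n=\frac1\pi\int_0^1y^{n-1/2}(1-y)^{1/2}\,dy=\frac1{2\cdot4^n(n+1)}\binom{2n}{n}.
$$

These are the Catalan weights $\frac12,\frac18,\frac1{16},\dots$ found in [1] by series expansion.

### C. Comparison With Earlier Proofs

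Table I lists the tools behind each claim. Its middle column is the shortest route that we could assemble from published results.

**Table I. Tools Used for Each Claim**

| Claim | Proof in [1] | From published results | This paper |
|---|---|---|---|
| Mixture | Residues, logistic characteristic function, uniqueness theorem, identity theorem | Bromwich or Stieltjes inversion [6]–[8], then extraction of coefficients | $b\to\infty$ in (5) |
| Decay | Karamata's theorem, then differencing of the tails | Transfer theorem [10] | $n\to\infty$ in (5) |
| Sign | Abel's theorem and a mean-lag contradiction | Transfer theorem [10] | Sign of the same limit |

The inversion and transfer theorems each have a substantial proof of their own, whereas (5) costs one differentiation under an integral over $[0,\pi]$. Unlike a keyhole argument, it needs neither Cauchy's theorem nor a limit of contours around the cut. The branch point enters only through the continuity of $W$ at $z=1$, and the pole that exists for $\alpha>1$ is never reached.

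## IV. Conclusion

The mixture formula, the power-law decay and the loss of positivity above order one all follow from the identity (5). The logarithm of the radius in this identity is the decay rate of an individual building, so enlarging the semicircle sweeps through the stock from its slowest members to its fastest. The proof of (5) uses only the regularity of $W$ and its real values to the left of $z=1$, and it applies unchanged to other transfer functions with these properties.

---

# Supplementary Material

## S-I. Proofs

### A. Lemma 1 (Semicircle Identity)

For sufficiently negative $s$, the series (1) converges uniformly on $|z|=e^s$. Its coefficients are real, so

$$
M_n(s)=\sum_{j\ge0}w_je^{(j-n)s}\,\frac1\pi\int_0^\pi\cos\big((j-n)\theta\big)\,d\theta=w_n .
$$

Let $g(s,\theta)$ be the integrand in (3). For $s<b_*$ with $s\ne0$, the semicircle avoids $z=1$. Hence $g$ is continuously differentiable there, and the chain rule gives $\partial_sg=-i\,\partial_\theta g$. Since $g(s,\pi)$ is real,

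$$
M_n'(s)=\frac1\pi\operatorname{Im}\big[g(s,\pi)-g(s,0)\big]=-e^{-ns}k(s). \tag{S1}
$$

Both $M_n$ and $k$ are continuous at $s=0$, and $k$ vanishes for $s\le0$. Integrating (S1) from a sufficiently negative $s$ up to $b$ gives (5). ∎

### B. Theorem 1 (Fractional Exponential Smoothing)

If $\alpha=1$, then $W(z)=\lambda/[1-(1-\lambda)z]$, and the geometric series gives the stated $w_n$ and $\bar w_n$. Assume from now on that $\alpha\ne1$.

*(i)* Let $\alpha<1$, so that $b_*=\infty$. Since $W(z)\to0$ uniformly as $|z|\to\infty$, we have $M_n(b)\to0$ as $b\to\infty$. Substitute $e^s=1+e^{-v}/\bar\tau$, which gives $x=e^{-\alpha v}$ in (4) and

$$
k(s)=f_\alpha(v),\qquad e^{-s}=1-\lambda_v,\qquad ds=-\lambda_v\,dv .
$$

Then (5) becomes

$$
w_n=\int_0^\infty e^{-ns}k(s)\,ds=\int_{\mathbb R}\lambda_v(1-\lambda_v)^nf_\alpha(v)\,dv. \tag{S2}
$$

For $n=0$ this reads $\int\lambda_vf_\alpha(v)\,dv=1/(1+\bar\tau^\alpha)$ for every $\bar\tau>0$. Letting $\bar\tau\downarrow0$ shows by monotone convergence that $\int f_\alpha=1$, so (S2) is the claimed expectation. Because $0<\lambda_V<1$,

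$$
(-\Delta)^jw_n=\mathbb E\big[\lambda_V^{j+1}(1-\lambda_V)^n\big]>0\quad(j,n\ge0),\qquad
\sum_{n\ge0}w_n=\mathbb E\sum_{n\ge0}\lambda_V(1-\lambda_V)^n=1 .
$$

*(ii) and (iii)* Let $\alpha\in(0,2)\setminus\{1\}$ and fix $b\in(0,b_*)$. By (3), $|M_n(b)|\le e^{-nb}\max_{0\le\theta\le\pi}|W(e^{b+i\theta})|$. Put $h(s)=s^{-\alpha}k(s)$ for $0<s\le b$ and $h(s)=0$ for $s>b$. By (4), $h$ is continuous on $(0,b]$ and tends to $c\sin(\alpha\pi)/\pi$ as $s\downarrow0$, so it is bounded. Setting $s=t/n$ in (5) and using dominated convergence,

$$
n^{1+\alpha}w_n=\int_0^\infty t^\alpha e^{-t}h(t/n)\,dt+O(n^{1+\alpha}e^{-nb})
\;\longrightarrow\;\frac{c\sin(\alpha\pi)}{\pi}\,\Gamma(1+\alpha)=\frac{\alpha c}{\Gamma(1-\alpha)}. \tag{S3}
$$

The last equality is Euler's reflection formula $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin(\alpha\pi)$.

For $1<\alpha<2$ the limit is negative because $\sin(\alpha\pi)<0$, which proves (ii). For $\alpha<1$, (S3) is the stated asymptotic form of $w_n$. Summing it with $\sum_{j>n}j^{-1-\alpha}\sim n^{-\alpha}/\alpha$ gives that of $\bar w_n$, and $\sum_n nw_n$ diverges by comparison with $\sum_{n\ge1} n^{-\alpha}$. This proves (iii). ∎

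## References

[1] A. Nikseresht, "Physics-informed fractional load forecasting with memory-aware break detection for reserve scheduling," arXiv:2611.19970, 2026.

[2] K. S. Cole and R. H. Cole, "Dispersion and absorption in dielectrics I. Alternating current characteristics," *J. Chem. Phys.*, vol. 9, pp. 341–351, 1941.

[3] R. N. Pillai and K. Jayakumar, "Discrete Mittag-Leffler distributions," *Statist. Probab. Lett.*, vol. 23, pp. 271–274, 1995.

[4] L. Li and D. Wang, "Complete monotonicity-preserving numerical methods for time fractional ODEs," arXiv:1909.13060, 2019.

[5] D. Wang and J. Zou, "Mittag-Leffler stability of numerical solutions to time fractional ODEs," arXiv:2108.09620, 2021.

[6] R. Gorenflo and F. Mainardi, "Fractional calculus: Integral and differential equations of fractional order," in *Fractals and Fractional Calculus in Continuum Mechanics*. Vienna: Springer, 1997, pp. 223–276.

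[7] F. Mainardi, "On some properties of the Mittag-Leffler function $E_\alpha(-t^\alpha)$, completely monotone for $t>0$ with $0<\alpha<1$," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 19, pp. 2267–2278, 2014.

[8] T. Simon, "Mittag-Leffler functions and complete monotonicity," arXiv:1312.4513, 2013.

[9] J.-G. Liu and R. L. Pego, "On generating functions of Hausdorff moment sequences," *Trans. Amer. Math. Soc.*, vol. 368, pp. 8499–8518, 2016.

[10] P. Flajolet and A. Odlyzko, "Singularity analysis of generating functions," *SIAM J. Discrete Math.*, vol. 3, pp. 216–240, 1990.
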